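# Logarithmic extinction of cooperation in the adaptive simplicial Snowdrift game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive simplicial Snowdrift game of Schlager, Clauß and Kuehn, the pair approximation predicts stable coexistence of cooperation and defection. We ask whether this state persists in the stochastic game. We consider Erdős–Rényi initial networks of fixed mean degree $k$ and any rewiring probability $0<\phi<1$, and we send the population size to infinity before time. In this limit three-player interactions are negligible. For every $k$ we prove that the fraction of cooperators is $O(1/\log t)$. For $k$ above a constant depending on $\phi$, we prove that it is asymptotic to $I(\phi)k/(2\log t)$, with $I(\phi)$ explicit. Coexistence is thus metastable, with lifetime $e^{(I(\phi)+o(1))k}$ as $k\to\infty$.

> Players who move their links from defectors to cooperators appear to reward cooperation. However, a defector who has lost every link never plays again. This event is rare and invisible to the pair approximation, but it cannot be undone. We show that in large sparse networks it drives the fraction of cooperators to zero. For sufficiently large mean degree we determine the speed of the decline.

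## I. Introduction

Adaptive networks are commonly studied through closed equations for a few moments. Schlager, Clauß and Kuehn [1] applied this method to a Snowdrift game with best response on edges, best response on simplices, and rewiring towards cooperators. They found a coexistence equilibrium that is stable for all parameters tested and agrees well with simulations. Their comparison covers $10^4$ steps on $38000$ directed edges, which is about a quarter of an update per edge.

One feature of these rules has no counterpart in the closure. A player acts only through an edge, and new edges are offered only to cooperators. An isolated defector therefore stays isolated forever. Does this leak remove a small part of the population, or does it destroy coexistence, and how fast?

Isolated nodes have been observed in other adaptive models. Examples are the final states of a partner-switching Prisoner's Dilemma [2] and the shattered phases of coevolving voter models [3,4]. Following a node that gains links in one state and loses them in the other is the idea of the node cycle approximation [5]. Rigorous results for other coevolving systems include Refs. [6,7], which treat dense graphs.

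The closest precedent for our mechanism is the zero-temperature backgammon model [8,9]. There, balls move among non-empty boxes, and an adiabatic analysis of a closed master equation shows that the mean occupancy of these boxes grows like $\log t$. Our game has no such closed equation, because the loss of links is controlled by an interacting system on the network being rewired. We know of no earlier result on its long-time behavior.

In this work we prove logarithmic extinction for every fixed mean degree, and we obtain the sharp constant for sufficiently large mean degree. No closure is assumed. The main step shows that the neighborhood of a given player is balanced, outside an event far less likely than that player's isolation. Superexponential estimates of this kind are modeled on those for hydrodynamic large deviations [10].

Section II defines the game and an urn description. Section III states the results and proves extinction. Section IV derives the sharp law, and Sec. V lists open problems. Three lemmas are proved in the appendices.

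## II. Adaptive simplicial Snowdrift game

### A. Model

Fix $k>0$, $0<\phi<1$ and $0\le\rho\le1$, and put $\beta=1-\phi$. The initial network is a uniformly random simple graph with $N$ nodes and $M=2\lfloor kN/2\rfloor$ directed edges. Any subset of its triangles is filled with simplices. Strategies are independent fair coins. We write $\sigma_i=1$ for a cooperator and $\sigma_i=-1$ for a defector.

Each directed edge $(i,j)$ is selected at rate one, so a unit of time corresponds to $M$ steps of Ref. [1]. If the edge lies in a simplex, then with probability $\rho$ player $i$ picks such a simplex and cooperates exactly if both opponents defect. Otherwise one of the following actions is taken.

* With probability $\beta$, player $i$ adopts the strategy opposite to that of $j$.
* With probability $\phi$, and provided $j$ defects, $i$ replaces $j$ by a uniformly chosen other cooperator not adjacent to $i$, if there is one.

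Destroyed simplices may be replaced by any rule that does not increase their number.

As in Ref. [1], $n_0$ counts cooperators and $f_0=n_0/N$. The numbers of directed edges of each type are $n_{00},n_{01},n_{11}$, where $0$ denotes cooperation. A node is *active* unless it is an isolated defector. The number $n_a(t)$ of active nodes never increases, so their mean degree $\kappa(t)=M/n_a(t)$ never decreases.

The abbreviation w.h.p. and the symbols $o(1)$, $o(N)$ refer to $N\to\infty$ with everything else fixed. Positive constants $c,C$ may change between lines.

### B. Urn description

Regard an edge as a pair of balls $b,b'$, called partners, lying on nodes $X_b,X_{b'}$. The *urn process* has two kinds of transitions.

* At rate $\beta$, ball $b$ *looks*: $\sigma(X_b)$ is set to $-\sigma(X_{b'})$.
* A ball on a defector *jumps* to each cooperator at rate $\phi/\max(n_0,n_*)$, where $n_*=N/\log\log N$.

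Loops and multiple edges are allowed. The cutoff $n_*$ will be inactive w.h.p., and we absorb the exception into $o(1)$ and $o(N)$ terms. The total transition rate is at most $M$.

Let $A_{ij}=\#\{b:X_b=i,\ X_{b'}=j\}$, $d=A\mathbf 1$, $H=A\sigma$ and $Q=\operatorname{diag}(d)+A$. Let $M_C$ and $M_D$ be the total degrees of cooperators and defectors. Node $j$ switches strategy at rate $\beta a_j$, where $a_j=(d_j+\sigma_jH_j)/2$ counts its agreeing neighbors. Hence the generator satisfies
$$\mathcal L\sigma=-\beta Q\sigma,\qquad \mathcal Ln_0=\beta(M_D-M_C). \tag{1}$$

A defector of degree $d$ is isolated within one time unit if all its balls jump and none looks. From any stopping time, this has conditional probability at least
$$q^d,\qquad q=e^{-\beta}(1-e^{-\phi}). \tag{2}$$

Call a sequence of states *admissible* if all degrees are $O(D_N)$, where $D_N=\log N/\sqrt{\log\log N}$. The initial network is admissible w.h.p. A node receives balls at rate at most $M/n_*$. By Poisson tails, admissibility persists up to any fixed time, except with superpolynomially small probability. All states below are admissible.

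**Lemma 1.** *Fix $t$.*

*(a) Start the urn from a given state. Let $y_i\in[0,1]$ be a function of the path of $(d_i,\sigma_i)$ on $[0,t]$. Then $\sum_i(y_i-\mathbb Ey_i)=o(N)$ w.h.p.*

*(b) From the initial state of Sec. II A, there is $c>0$ such that w.h.p. $n_0\ge cN$ throughout $[0,t]$.*

*(c) From this initial state, game and urn can be coupled so that w.h.p. their values of $n_0,n_a,n_{00},n_{01},n_{11}$ differ by $o(N)$.*

The proof is in Appendix A. By (c), it suffices to study the urn, started from a fixed typical initial state.

## III. Decay of cooperation

### A. Results

**Theorem 1.** *Let $0<\phi<1$ and $0\le\rho\le1$. There is $C=C(\phi)$ such that, for every $k>0$ and every sufficiently large fixed $t$, w.h.p.*
$$f_0(t)\le \frac{n_a(t)}N\le \frac{Ck}{\log t}.$$

The sharp constant is
$$I=I(\phi)=1-\frac{2\phi}{1-\phi}\log\frac{1+\phi}{2\phi}\in(0,1). \tag{3}$$

**Theorem 2.** *Let $0<\phi<1$ and $0\le\rho\le1$. There is $k_0(\phi)$ such that for every $k\ge k_0$ and $\varepsilon>0$ there is $t_0$ with the following property. For each fixed $t\ge t_0$, w.h.p. both $n_a(t)/N$ and $2f_0(t)$ lie within a factor $1\pm\varepsilon$ of*
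$$\min\Big\{1,\frac{I(\phi)\,k}{\log t}\Big\},$$
*and $n_{00}/M$, $n_{01}/M$, $n_{11}/M$ lie within $\varepsilon$ of $1/4$. If $k$ is sufficiently large in terms of $\phi$ and $\varepsilon$, one can take $t_0=2$.*

In particular, at time $t=e^{\gamma k}$ the fraction of cooperators tends to $\frac12\min\{1,I/\gamma\}$ as $N\to\infty$ and then $k\to\infty$. The edge fractions give no sign of this decline. For example, $I(1/2)\approx0.189$. As $\phi\to0$, $I$ tends to $1$, the constant of the backgammon model [9]. As $\phi\to1$, $I\sim(1-\phi)/4$.

### B. Isolation of defectors

We use the following observation twice. Suppose that $[t/2,t]$ contains $m$ disjoint time windows. Suppose also that in each window, outside an event of probability $o(1)$, the conditional expected decrease of $n_a$ is at least $pN-o(N)$ whenever the window starts with $\kappa\le\kappa^*$. The total decrease is at most $N$, so $\mathbb P(\kappa(t)\le\kappa^*)\le1/(mp)+o(1)$. By Lemma 1(a),
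$$mp\ge2\quad\Longrightarrow\quad \kappa(t)\ge\kappa^*-o(1)\ \text{ w.h.p.} \tag{4}$$

*Proof of Theorem 1.* Put $\kappa^*=c_1\log t$, with $c_1$ chosen below. Cooperators never lose balls, so no new isolated cooperators arise. Each existing one receives a ball at rate at least $\phi M_D/N$. By Eq. (1), w.h.p.
$$\int_0^{t/2}M_D\ge \frac{Mt}4-\frac N{2\beta}-o(N).$$
With Lemma 1(a), at most $CNe^{-\phi kt/4}$ isolated cooperators remain at time $t/2$, w.h.p. This is less than $M/(4\kappa^*)$ for large $t$.

Consider a window of length $2$ in $[t/2,t]$ that starts with $n$ active nodes and $\kappa=M/n\le\kappa^*$. At most $n/4$ of these nodes are isolated, so $\kappa\ge3/4$. Call a node *light* if its degree lies in $[1,4\kappa]$. At least $n/2$ nodes are light. If at least $n/8$ of them defect, Eq. (2) gives an expected loss of at least $nq^{4\kappa}/8$.

Otherwise there are at least $3n/8$ light cooperators. Within time $h=1/(20\kappa)$ there are w.h.p. at most $n/16$ transitions, so at least $n/4$ light cooperators remain throughout. In particular, each cooperator receives balls at rate at most $4\kappa$.

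Fix a light cooperator $i$ and a ball $b$ on it. If $X_{b'}$ cooperates, $i$ switches at rate at least $\beta$. If $X_{b'}$ defects, $b'$ jumps to another light cooperator at rate at least $\phi/5$, after which $i$ switches at rate at least $\beta$. This sequence is interrupted only if $i$ gains a ball, or if the new host switches or gains a ball. These events have total rate at most $C\kappa$. Thus $i$ becomes a light defector within time $h$ with probability at least $c\kappa^{-2}-o(1)$, and Eq. (2) applies again.

In both cases the expected loss is at least $cne^{-C_1\kappa}-o(N)$, with $c,C_1$ depending only on $\phi$. Take $c_1=1/(2C_1)$. Then Eq. (4) applies with $mp\ge ck\sqrt t/\log t$. ∎

## IV. Metastability analysis

Fix a set $B$ containing all active nodes, and ignore the nodes outside it. In this section $n=|B|$ and $\kappa=M/n$. The value $\kappa$ is large but stays bounded as $N\to\infty$. Error terms are uniform for $\kappa$ in compact sets.

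### A. Relaxation of the network

We measure the distance from ideal coexistence using the cut norm [11]. Let $\bar\sigma$ be the mean of $\sigma$ over $B$, and put
$$Z=A-\frac\kappa n\mathbf 1\mathbf 1^T,\qquad \|Z\|=\max_{v,w\in[-1,1]^B}|v^TZw|,\qquad \Delta=\frac{\|Z\|}M+|\bar\sigma|.$$
We call $\Delta$ the *defect*. Testing against sign vectors gives
$$\sum_j|d_j-\kappa|\le\Delta M,\qquad \sum_j|H_j|\le\Delta M. \tag{5}$$

If $\Delta\le1/20$, then $n_0\ge n/3$, $n_{11}\ge M/5$ and $M_D/n_0=\kappa(1+O(\Delta))$. Moreover, at most $\Delta n$ nodes of $B$ are isolated, so replacing $B$ by the active set increases the defect by at most a constant factor. For the initial network, Hoeffding's inequality and a union bound over sign vectors give $\Delta\le Ck^{-1/2}$ w.h.p.

For $T\ge1$, let $\mathcal G(\delta,T)$ be the event that $\Delta\le\delta$ on $[0,T]$ and
$$\int_t^{t+1}|\langle v,\sigma\rangle|\le\delta n\qquad\text{for all }v\in[-1,1]^B,\ 0\le t\le T-1. \tag{6}$$
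We always take $\delta\le1/20$.

**Lemma 2.** *There are $\delta_0,C_0>0$, depending only on $\phi$, with the following property. Let $\eta>0$, $T\ge1$ and $0<\theta\le1/2$, and let $\kappa$ be sufficiently large. If $\Delta(0)\le\delta_0$, then $\mathcal G(C_0\Delta(0)+\eta,T)$ holds w.h.p. If also $T\ge T(\eta)$, then w.h.p.*
$$\Delta(T)\le C_0\nu+\eta,$$
*where $\nu$ is the initial fraction of nodes in $B$ with degree below $\theta\kappa$. The time $T(\eta)$ does not depend on $\theta$.*

Thus the network repairs every small defect except the presence of nodes of low degree. The proof is in Appendix B.

We record one consequence. Suppose $\mathcal G(\delta,T)$ holds w.h.p., and divide $[0,T]$ into intervals of length at most $1/100$. At the start of each interval, all but $4\delta n$ nodes satisfy $|d_i-\kappa|\le\kappa/4$. By Poisson and binomial tails, such a node leaves $(\kappa/2,2\kappa)$ during the interval with probability at most $e^{-c\kappa}$. Hence
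$$\mathbb E\,\#\{i:d_i\text{ leaves }(\kappa/2,2\kappa)\text{ by time }T\}\le CT(\delta+e^{-c\kappa})n+o(N). \tag{7}$$

### B. Neighborhood of a single player

Isolation has probability exponentially small in $\kappa$. Bounds on network averages therefore do not exclude that it occurs mainly in atypical neighborhoods. The next lemma, proved in Appendix C, does.

**Lemma 3.** *Given $K\ge2$, $T_1\ge1$ and $\varepsilon,L>0$, there are $T_0,\delta>0$ such that the following holds, with $T=T_0+T_1$, for all large $\kappa$. For every $i\in B$, if $\tau$ is the first time that $d_i\ge K\kappa$, then*
$$\mathbb P\Big(\mathcal G(\delta,T),\ \int_{T_0}^T|H_i|\,1_{\{t<\tau\}}\,dt>\varepsilon\kappa\Big)\le e^{-L\kappa}+o(1).$$

### C. Isolation barrier

Put $\alpha=\beta/2$ and $u=d_i/\kappa$. If $H_i=0$ and $\Delta=0$, node $i$ switches at rate $\alpha u\kappa$. It gains balls at rate $\phi\kappa$ as a cooperator and loses them at rate $\phi u\kappa$ as a defector. As usual for large deviations under fast switching [12], consider the top eigenvalue $\Lambda(u,p)$ of
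$$\begin{pmatrix}\phi(e^p-1)-\alpha u&\alpha u\\ \alpha u&\phi u(e^{-p}-1)-\alpha u\end{pmatrix}.$$
The determinant equals
$$\phi u(\phi+\alpha)(e^p-1)(e^{p_*(u)-p}-1),\qquad p_*(u)=\log\frac{\phi+\alpha u}{\phi+\alpha}.$$
At $p=0$ the eigenvalues are $0$ and $-2\alpha u$. Hence, for $u>0$, $\Lambda$ is negative when $p$ lies strictly between $0$ and $p_*(u)$, and positive when $p$ lies outside the closed interval between them.

Define $V(u)=\int_1^up_*$. Then $V\ge0$, $V(u)\to\infty$ as $u\to\infty$, and direct integration gives $V(0)=I$. Fix $K\ge3$ with $V(K)\ge I$. For $0<\theta\le1/2$, let $\tau_i$ be the exit time of $d_i$ from $(\theta\kappa,K\kappa)$.

**Lemma 4.** *Let $\varepsilon>0$, and let $\theta$ be sufficiently small. For each statement below there are $T\ge1$ and $\delta_1>0$ such that it holds whenever $\Delta(0)\le\delta_1$ and $\kappa$ is sufficiently large.*

*(a) For all $i\in B$, $\ \mathbb P(T-1<\tau_i\le T)\le e^{-(I-\varepsilon)\kappa}+o(1)$.*

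*(b) $\mathbb E[n_a(0)-n_a(T+1)]\ge ne^{-(I+\varepsilon)\kappa}-o(N)$.*

*Proof.* Let $W$ be smooth near $[\theta,K]$. Let $\psi(u,\pm1)$ be the positive unit eigenvector belonging to $\Lambda(u,W'(u))$, and put $F=\psi(u,\sigma_i)e^{\kappa W(u)}$. Let $\zeta$ be the first time that $\Delta>\delta$. Before $\tau_i\wedge\zeta$, Taylor expansion gives
$$\big|\mathcal LF/F-\kappa\Lambda(u,W'(u))\big|\le C(1+\delta\kappa+|H_i|), \tag{8}$$
where $C$ depends on $W$ and $\theta$.

In both parts we take $\varepsilon'$ much smaller than $\varepsilon$ and choose $W$ and $T_1$. We then apply Lemma 3 with a sufficiently small $\varepsilon''$ and a sufficiently large $L$, and decrease $\delta$ if necessary. Finally, we choose $\delta_1$ so that $\mathcal G(\delta,T)$ holds w.h.p. Call an outcome *good* if $\mathcal G(\delta,T)$ holds and $\int_{T_0}^T|H_i|1_{\{t<\tau_i\}}\le\varepsilon''\kappa$. The other outcomes have probability at most $e^{-L\kappa}+o(1)$.

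(a) Take $W=(1-\varepsilon')V$, and assume $V(\theta)\ge I-\varepsilon'$. On $[\theta,K]$ we have $\Lambda\le0$, and $\Lambda\le-2c$ where $W\ge\varepsilon'$. By Eq. (8), the process
$$G_t=F_t\exp\Big(-C\int_{T_0}^t|H_i|\Big)$$
has drift at most $-c\kappa G_t+C\kappa e^{\varepsilon'\kappa}$ before $\tau_i\wedge\zeta$. With $T_1=1+V(K)/c$, it follows that
$$\mathbb E[G_{T-1};\ \tau_i\wedge\zeta>T-1]\le Ce^{\varepsilon'\kappa}.$$
Optional stopping over the last time unit gives
$$\mathbb E[G_{\tau_i};\ T-1<\tau_i\le T\wedge\zeta]\le C\kappa e^{\varepsilon'\kappa}.$$
On good outcomes in this event, $G_{\tau_i}\ge c\,e^{(I-3\varepsilon')\kappa}$. Markov's inequality proves (a).

(b) Choose $W$ with $W(2)=0$ and
$$\min(0,p_*)-\varepsilon'\le W'\le\min(0,p_*)-\varepsilon'/2.$$
Then $\Lambda\ge2c>0$ on $[\theta,K]$. Also $W(K)<0$ and $W(\theta)\le I+2\varepsilon'$. By Eq. (8),
$$G_t=F_t\exp\Big(-c\kappa(t-T_0)+C\int_{T_0}^t|H_i|\Big),$$
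stopped at $\tau_i\wedge\zeta\wedge T$, is a submartingale from time $T_0$ onward. Take $T_1\ge1$ with $cT_1>W(\theta)+1$.

Consider the event that $\zeta>T_0$ and $d_i$ stays in $(\kappa/2,2\kappa)$ until $T_0$. By Eq. (7), it has probability at least $1/2$ for at least half of the nodes. For such a node, the expectation of the stopped $G$ on this event is bounded below by a positive constant.

We have $G\le e^{C'\kappa}$, with $C'$ independent of $T_0$ and $L$. So outcomes that are not good contribute negligibly once $L>C'+1$. Good outcomes with no exit, or with exit at $K\kappa$, have exponentially small $G$. Good outcomes with exit at $\theta\kappa$ have $G\le Ce^{(I+3\varepsilon')\kappa}$. Their probability is therefore at least $ce^{-(I+3\varepsilon')\kappa}-o(1)$.

At a downward exit the node is a defector. By Eq. (2), it is then isolated with probability at least $q^{\theta\kappa}$. For small $\theta$ this proves (b). ∎

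### D. Lifetime of coexistence

**Proposition 5.** *For $0<\varepsilon<I/2$ there is $\eta_0(\varepsilon)>0$ with the following property. Let $\eta>0$ and $\kappa\ge\kappa_0(\varepsilon,\eta)$, and put $\ell=e^{(I-\varepsilon)\kappa}$. Suppose that $B$ is the initial active set and $\Delta(0)\le\eta_0$. Then w.h.p.:*

*(i) $\Delta\le\varepsilon$ on $[0,\ell]$, and in particular $n_a(\ell)\ge(1-\varepsilon)n$;*

*(ii) at a time in $[\ell/2,\ell]$ determined by the initial state, the defect relative to the current active set is at most $\eta$.*

*Proof.* Use Lemma 4(a) with $\varepsilon/2$, and with $\theta<\phi/10$ so small that $\theta\log(1/q)<I/4$. Take $\delta$ much smaller than $\varepsilon$, $\delta_0$ and $\delta_1$. Choose $x>0$ with $(C_0+1)^2x\le\delta$. By Lemma 2 and Eq. (7), we can choose $\eta_0\le x$ so that $\mathbb E\#\{i:\tau_i\le T\}\le xn/4$ for large $\kappa$.

(i) Suppose that w.h.p. $\Delta\le\delta$ on $[0,t]$, where $t\le\ell$. Applying Lemma 4(a) at each integer time gives
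$$\mathbb E\#\{i:\tau_i\le t\}\le xn/4+\ell ne^{-(I-\varepsilon/2)\kappa}+o(N)\le xn/2.$$
By Lemma 1(a), w.h.p. at most $xn$ nodes have degree below $\theta\kappa$ at time $t$.

Suppose also that $\Delta(t)\le(C_0+1)x$. Lemma 2 with $\eta=x$ then gives $\Delta\le\delta$ on $[t,t+T(x)]$, and again $\Delta\le(C_0+1)x$ at the end of this interval. Induction proves (i), since the number of steps is bounded in $N$.

(ii) For integers $m\in[\ell/2,3\ell/4]$, let $y_m$ count active nodes with degree below $\theta\kappa$ at time $m$. A node that cooperates throughout $[m-1,m]$ receives balls at rate at least $\phi\kappa/2$. It is therefore counted with probability at most $e^{-c\kappa}$.

Every other counted node is, at some time in $[m-1,m]$, an active defector of degree below $\theta\kappa$. From the first such time, it is isolated by time $m+1$ with probability at least $q^{\theta\kappa}$. A node is isolated only once, so
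$$\sum_m\mathbb Ey_m\le2nq^{-\theta\kappa}+\ell ne^{-c\kappa}+o(N).$$
Given $x'>0$ and large $\kappa$, Lemma 1(a) thus provides an $m$ with $y_m\le x'n$ w.h.p.

Restart at time $m$ with the active set as $B$, and apply Lemma 2 with threshold $\theta/2$. At time $m+T(x')\le\ell$ the defect is at most $Cx'$, also relative to the active set at that time. Choose $x'$ with $Cx'\le\eta$. ∎

*Proof of Theorem 2.* Put $\varepsilon_*=I/4$ and $\eta_*=\eta_0(\varepsilon_*)$. Choose $k_0\ge\kappa_0(\varepsilon_*,\eta_*)$ so large that the initial defect is at most $\eta_*$ w.h.p. Proposition 5 can then be iterated, restarting each time at the moment given by (ii). This divides time into phases. Any fixed number of phases ends by a time bounded in $N$, and each phase lasts at least one time unit.

Let $\varepsilon$ be small. By Theorem 1, after a bounded number of phases $\kappa(t)$ exceeds both $\kappa_0(\varepsilon_*,\eta_0(\varepsilon))$ and $\kappa_0(\varepsilon,\eta_0(\varepsilon))$. One further phase reduces the defect to $\eta_0(\varepsilon)$. From then on we iterate with $\varepsilon$ in place of $\varepsilon_*$. If $k$ is large, we can do so from time zero.

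Let $t_1<t_2<\cdots$ be the starting times of these phases. After $t_1$ the defect is at most $\varepsilon$. Hence $2n_0/n_a=1+O(\varepsilon)$, and each edge fraction is $1/4+O(\varepsilon)$.

For $j\ge2$ and $t\in[t_j,t_{j+1}]$, we have $t\ge\frac12e^{(I-\varepsilon)\kappa(t_{j-1})}$ and $\kappa(t)\le(1-\varepsilon)^{-2}\kappa(t_{j-1})$. Thus
$$\kappa(t)\le\frac{\log(2t)}{(1-\varepsilon)^2(I-\varepsilon)}. \tag{9}$$

For the converse, fix $\varepsilon'>0$ and put $\kappa^*=\log t/(I+2\varepsilon')$. If $\varepsilon$ is small enough and $t$ is large, Lemma 4(b) applies with $\varepsilon'$ throughout $[t/2,t]$. We can then use Eq. (4) with
$$mp\ge c\,t\,\frac{k}{\kappa^*}\,e^{-(I+\varepsilon')\kappa^*},$$
which tends to infinity with $t$. So $\kappa(t)\ge\kappa^*-o(1)$ w.h.p. Together with Eq. (9), this proves the claim for large $t$.

Finally, let $k$ be large, so that $t_1=0$, and let $t\ge2$. We always have $\kappa(t)\ge k-o(1)$, and $\kappa(t)\le k/(1-\varepsilon)$ for $t\le t_2$. If $t\ge t_2$ or $\kappa^*>k$, then $t$ is large and the corresponding bound above applies. Hence $\kappa(t)$ is within an arbitrarily small relative error of $\max\{k,\log t/I\}$. ∎

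## V. Summary and outlook

In large sparse networks, the coexistence state of Ref. [1] is not a stationary state of the game. For sufficiently large mean degree, we have shown that it is an accurate description of the active players. These players form an ever smaller and denser core. The closure distributes edges over all defectors, including those who have left the game, and so misses the decline.

Three questions remain open. First, our $k_0$ is not explicit, and we expect Theorem 2 to hold for every $k>0$. Second, $\rho$ drops out because a sparse random graph has few triangles. When a positive fraction of edges lies in simplices, as in the finite simulations of Ref. [1], isolation is still irreversible, but the barrier should depend on $\rho$. Third, for finite $N$ the decline must end before the core has fewer than about $\sqrt M$ nodes. Our order of limits does not reach this regime.

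## Appendix A: Comparison with the urn process

We prove Lemma 1.

(a) Couple two urn processes, using common looks and performing corresponding jumps together at the smaller of their two rates. Mark every ball whose position has differed, every node whose strategy has differed, and every node that has hosted a marked ball in either copy. An unmarked node has the same path $(d_i,\sigma_i)$ in both copies.

A transition adds $O(1)$ marks. Suppose there are $m$ marks. Edges with a marked ball or a marked endpoint initiate transitions at total rate $O(D_Nm)$. For all other balls, the jump rates differ in total by $O(Mm/n_*)$. So marks are added at rate $O(D_Nm)$. By Gronwall's inequality, their expected number grows by a factor at most $e^{O(D_Nt)}=N^{o(1)}$.

Consequently, from an admissible state, one transition changes the conditional expectation of $\sum_iy_i$ by at most $N^{o(1)}$. Inadmissible states contribute negligibly. The Doob martingale therefore has variance at most $N^{1+o(1)}$, which proves (a).

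(b) Put $\Theta=\sum_id_i^2$. A jump to $l$ increases $\Theta$ by at most $2d_l$, so $\mathcal L\Theta\le M^2/n_0$. Since $M_C^2\le n_0\Theta$, Eq. (1) shows that $n_0$ has nonnegative drift when $n_0\le M^2/(4\Theta)$.

Let $z(t)=z_0e^{16t}N$, with $z_0$ so large that initially $\Theta\le z/2$ and $n_0\ge M^2/(4z)$. Stop when $\Theta>z$ or $n_0<M^2/(8z)$. Until then $\mathcal L\Theta\le z'/2$, and the martingale parts of $\Theta$ and $n_0$ are $o(N)$ w.h.p. Thus $\Theta\le z/2+o(N)$ and $n_0\ge M^2/(4z)-o(N)$. So w.h.p. we do not stop by time $t$.

(c) Couple game and urn as in (a), as long as both have at least $2n_*$ cooperators. The degree bound then holds for both. Forbidding loops and multiple edges changes the total jump rates by $O(MD_N/n_*)$. If there are initially $S$ simplices, simplex actions affect transitions of total rate $O(S)$. The expected number of marks is therefore at most $(1+S)N^{o(1)}$. The number of initial triangles has bounded expectation, so w.h.p. there are at most $\sqrt N$ marks. With (b), this proves (c). ∎

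## Appendix B: Relaxation of the network

We prove Lemma 2. Work on $[0,T]$, up to the first time that $\Delta>1/20$, and put $\lambda=\kappa^{-1/3}$. Constants $C$ depend only on $\phi$.

### 1. Uniform fluctuation bounds

Let $\mathcal E(v)=\sum_b|v(X_b)+v(X_{b'})|$. For $v,w\in[-1,1]^B$, the functions
$$\langle v,\sigma\rangle,\qquad \langle v,\sigma\rangle^2/n,\qquad \mathcal E(v),\qquad v^TAw$$
have jumps of size at most $4$. By Freedman's inequality [13], each martingale part exceeds $\lambda M/2$ with probability at most $2e^{-c_T\lambda^2M}$.

A grid of mesh $1/\kappa$ contains $e^{O(n\log\kappa)}$ pairs $(v,w)$, while $\lambda^2M=\kappa^{1/3}n$. Rounding to the grid costs $O(TM/\kappa)$. So for large $\kappa$, w.h.p. all these martingales are bounded by $\lambda M$, *simultaneously for all $v,w$*. We may therefore use test vectors that depend on the whole path. Also, w.h.p. every interval of length $h$ contains at most $(h+\lambda)M$ transitions.

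By Eq. (1), on any subinterval of length at most one,
$$\Big|\int w^TQ\sigma\Big|\le C\lambda M. \tag{B1}$$
Put $y=\langle v,\sigma\rangle/n$. Since $v^TQ\sigma=M(y+O(\Delta))$, we have $\mathcal L(ny^2)\le-\beta My^2+CM\Delta^2+C\kappa$. On the same intervals this gives
$$\int|\langle v,\sigma\rangle|\le Cn(\sup\Delta+\lambda^{1/2}). \tag{B2}$$

### 2. Rewiring removes slow modes

We claim that for $\lambda\le\gamma\le\min(t,1)$ and all $v\in[-1,1]^B$,
$$\sum_jd_j(t)|v_j|\le C\gamma M+\frac C\gamma\big(\mathcal E_t(v)+\lambda M\big). \tag{B3}$$

Let $1_D$ be the indicator of defection and $\pi$ the uniform distribution on cooperators. Put $\mu=\langle\pi,v\rangle$ and
$$\mathcal R=\sum_b1_D(X_b)\,|\mu+v(X_{b'})|.$$
Jensen's inequality gives $\mathcal L\mathcal E\ge2\phi(\mathcal R-\mathcal E)$. Applying Gronwall's inequality backwards from $t$, we obtain
$$\int_{t-\gamma}^t(\mathcal R+\mathcal E)\le C(\mathcal E_t+\lambda M).$$

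For an edge joining two defectors, use
$$2|\mu|\le|\mu+v(X_b)|+|\mu+v(X_{b'})|+|v(X_b)+v(X_{b'})|.$$
Summing gives $2|\mu|n_{11}\le2\mathcal R+\mathcal E$. Since $n_{11}\ge M/5$, it follows that
$$\sum_b1_D(X_b)|v(X_b)|\le\mathcal E+\mathcal R+M|\mu|\le C(\mathcal R+\mathcal E).$$

Now $1=2\cdot1_D+\sigma$. Moreover, $|v|^TQ\sigma$ differs from $2\sum_b\sigma(X_b)|v(X_b)|$ by at most $\mathcal E$. Therefore
$$\sum_jd_j|v_j|\le C(\mathcal R+\mathcal E)+\tfrac12|v|^TQ\sigma.$$
Integrate over $[t-\gamma,t]$ and use Eq. (B1). The degrees change by $O(\gamma M)$ in $\ell^1$ over this interval, which proves Eq. (B3).

Let $\hat\sigma$ be the time average of $\sigma$ over a block $[t,t+h]$, with $h=\lambda^{1/2}$. Take $w=\hat\sigma$ in Eq. (B1) and freeze $Q$ at time $t$. This gives
$$\tfrac12\sum_b\big(\hat\sigma(X_b)+\hat\sigma(X_{b'})\big)^2=\hat\sigma^TQ_t\hat\sigma\le C\lambda^{1/2}M,$$
so $\mathcal E_t(\hat\sigma)\le C\lambda^{1/4}M$. With $\gamma=\lambda^{1/8}$, Eq. (B3) yields
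$$\sum_jd_j(t)|\hat\sigma_j|\le C\lambda^{1/8}M\qquad(t\ge\lambda^{1/8}). \tag{B4}$$

Each ball independently attempts no jump before $T$ with probability at least $e^{-T}$. So w.h.p. all but $(\nu+\lambda)n$ nodes keep degree at least $\theta e^{-T}\kappa/2$. Writing $\eta_\kappa$ for quantities that tend to zero as $\kappa\to\infty$ at fixed $\theta$ and $T$, we conclude that
$$\sum_j|\hat\sigma_j|\le(\nu+\eta_\kappa)n. \tag{B5}$$

### 3. Contraction

Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^T/n$ and $\tilde w=\Pi w$, and let $\bar v$ be the mean of $v$. We have $\mathcal L(v^TAw)=\phi[\Phi(v,w)+\Phi(w,v)]$, where
$$\Phi(v,w)=\sum_j(Av)_j1_D(j)\big(\langle\pi,w\rangle-w_j\big).$$
Inserting $1_D=(1-\sigma)/2$ and $\pi=(1+\sigma)/(n(1+\bar\sigma))$ gives
$$\Phi(v,w)=-\tfrac12v^TZ\tilde w+\tfrac12\sum_j(Av)_j\tilde w_j\sigma_j+\kappa\big(\tfrac12\bar v+O(\Delta)\big)\langle\tilde w,\sigma\rangle.$$

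Integrate over an interval of length at most one, divided into blocks of length $h$. An incomplete block and the times before $\lambda^{1/8}$ contribute $\eta_\kappa M$. In the second term, freeze $A$ on each block and use Eq. (B4). In the third term, use Eqs. (B5) and (B2). We obtain
$$dZ=-\tfrac\phi2(\Pi Z+Z\Pi)\,dt+d\Xi,$$
where the increments of $\Xi$ over such intervals have norm at most $CM(\nu+\sup\Delta^2+\eta_\kappa)$.

The entries of $Z$, and of the increments of $\Xi$, sum to zero. The linear flow multiplies on both sides by
$$e^{-\phi t/2}\,\mathrm{Id}+(1-e^{-\phi t/2})\mathbf 1\mathbf 1^T/n.$$
On matrices with zero sum it therefore has norm at most $2e^{-\phi t/2}$. Apply Duhamel's formula, integrating by parts on each unit interval.

In addition, $\mathcal L\bar\sigma=-2\beta\kappa(\bar\sigma+O(\|Z\|/M))$, and the martingale part of $\bar\sigma$ is $o(1)$. Together, these estimates give for $t'\le t$
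$$\Delta(t)\le C_1\Big(e^{-\phi(t-t')/2}\Delta(t')+\nu+\sup_{[t',t]}\Delta^2+\eta_\kappa\Big). \tag{B6}$$

We have $\nu\le2\Delta(0)$ by Eq. (5), and the jumps of $\Delta$ are $O(1/n)$. For small $\delta_0$, a continuity argument in Eq. (B6) gives
$$\sup\Delta\le C\Delta(0)+\eta_\kappa<\min\{1/20,\,1/(4C_1)\}.$$
So the process is not stopped before $T$, and Eq. (B2) proves the first assertion.

Choose $t_*$ with $C_1e^{-\phi t_*/2}\le1/4$, and put $\Delta_j=\sup_{[jt_*,T]}\Delta$. Then Eq. (B6) gives $\Delta_{j+1}\le\Delta_j/2+C_1(\nu+\eta_\kappa)$. This proves the second assertion. ∎

## Appendix C: Neighborhood of a single player

We prove Lemma 3. We may assume $d_i(0)<K\kappa$. Write $\mathcal G=\mathcal G(\delta,T)$, and let $\zeta$ be the first time that $\Delta>\delta$. Before $\zeta$, a ball jumps to any given node at rate at most $3/n$. The parameter $\delta$ is chosen last.

Let $s(t)$ count the balls on $i$ whose partner has never jumped or is also on $i$. We bound the integrals of $s$ and of $(|H_i|-s)_+$ by $\varepsilon\kappa/2$ each.

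### 1. Old partners disappear

Let $U_j(t)$ count the balls on $j$ that have never jumped, and put $U=\sum_jU_j$. For integer $t$, use Eq. (6) with $v_j=\min(U_j(t+1),\kappa)/\kappa$, together with Eq. (5). On $\mathcal G$, outside an event of probability $o(1)$,
$$U(t)-U(t+1)=\phi\int_t^{t+1}\sum_jU_j1_D(j)+o(N)\ge\tfrac\phi2\big(U(t+1)-2\delta M\big)-o(N).$$
Hence $U(t)\le[(1+\phi/2)^{-\lfloor t\rfloor}+3\delta]M$.

Put $\varepsilon_1=\varepsilon/(4T_1)$. Balls with an unmoved partner arrive at $i$ at rate at most $3U/n$. While the bound on $U$ holds, their arrivals after a time $t_1$ are dominated by a Poisson variable of mean $C\kappa[(1+\phi/2)^{-t_1}+\delta T]$. Choose $t_1$ large, independently of $T$. For small $\delta$, there are then more than $\varepsilon_1\kappa$ such arrivals with probability at most $e^{-2L\kappa}$.

Next, let $Y(t)$ count the balls that were on $i$ at time $t_1$ and whose edge has not moved since. Suppose $Y\ge\varepsilon_1\kappa$ and $t<\tau\wedge\zeta$.

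* If $i$ defects, $Y$ decreases at rate at least $\phi\varepsilon_1\kappa$, while $i$ switches at rate at most $K\kappa$.
* If $i$ cooperates and at least half of these balls have a partner on a defector, $Y$ decreases at rate at least $\phi\varepsilon_1\kappa/2$.
* Otherwise, $i$ switches to defection at rate at least $\beta\varepsilon_1\kappa/2$.

For small $x>0$, the function $e^Y(1-x1_D(i))$ therefore has drift at most $-c\kappa$ times itself. Here $x$ and $c$ depend only on $\varepsilon_1,K,\phi$. Consequently,
$$\mathbb P\big(Y(T_0)\ge\varepsilon_1\kappa,\ \tau\wedge\zeta>T_0\big)\le2e^{K\kappa-c\kappa(T_0-t_1)}.$$
Fix $T_0$ so that this is at most $e^{-2L\kappa}$.

A new loop at $i$ forms before $T\wedge\tau\wedge\zeta$ with probability $O(K\kappa T/n)=o(1)$. Outside these exceptional events, $s\le2\varepsilon_1\kappa$ on $[T_0,T\wedge\tau)$, as required.

### 2. Decoupling the visiting edges

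Consider the set of edges with a ball that visits $i$ during $[0,T]$. Arrivals have rate at most $3\kappa$ before $\zeta$. So on $\mathcal G$ this set has at most $K_1\kappa$ elements, for a suitable $K_1$, outside an event of probability $e^{-2L\kappa}$.

Fix a possible value $\Gamma$ of this set, containing $m$ edges not initially incident to $i$. Call the balls of its edges *tagged*. Let $E_\Gamma$ be the event that $\mathcal G$ holds, that the visiting set is $\Gamma$, and that
$$\int_0^T(|H_i|-s)_+>\varepsilon\kappa/2.$$
We change the law twice.

Under $\mathbb P'$, tagged balls move independently of everything else. Each relocates to every node of $B\setminus\{i\}$ at rate $3/n$, and to $i$ at rate one. All other rules are unchanged. On $\mathcal G$ these rates dominate the original ones. A path in $E_\Gamma$ contains at least $m$ jumps to $i$, and each had original rate at most $3/n$. Comparing path densities gives
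$$\mathbb P(E_\Gamma)\le(3/n)^me^{8K_1\kappa T}\,\mathbb P'(E_\Gamma).$$

Let $a_j^\circ$ count the untagged balls on $j$ whose partner's host agrees with $j$. Let $g_j$ count the tagged balls on $j$. Call $j$ *irregular* if $a_j^\circ<\kappa/4$. Under $\mathbb P^\circ$, balls move as under $\mathbb P'$, but $j$ switches at rate
$$r_j^\circ=\beta a_j^\circ+\beta g_j1_{\{j\text{ irregular}\}}.$$
Thus a tagged ball switches its host at rate $\beta$ if the host is irregular, and has no effect otherwise.

Under $\mathbb P'$ the switching rate $r_j'$ lies between $\beta a_j^\circ$ and $\beta(a_j^\circ+g_j)$. So $\mathbb P'$ is absolutely continuous with respect to $\mathbb P^\circ$, and in every state
$$\sum_j\frac{(r_j'-r_j^\circ)^2}{r_j^\circ}\le\sum_jg_j+\frac4\kappa\sum_jg_j^2\le(2K_1+16K_1^2)\kappa.$$
The second moment of the likelihood ratio is at most the exponential of $T$ times this bound.

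Now use the Cauchy–Schwarz inequality and $\sum_\Gamma(3/n)^m\le(1+3/n)^{M/2}\le e^{2\kappa}$. We obtain
$$\sum_\Gamma\mathbb P(E_\Gamma)\le e^{C_2\kappa}\max_\Gamma\mathbb P^\circ(E_\Gamma)^{1/2}, \tag{C1}$$
where $C_2$ does not depend on $\delta$. It remains to show that $\mathbb P^\circ(E_\Gamma)\le3e^{-L'\kappa}$ for $L'=2C_2+4L$.

### 3. Hidden positions

Condition on the relocation times of the tagged balls and on which relocations go to $i$. Every other relocation starts a *sojourn* $r$, which occupies a known time interval $I_r$ at a position $J_r$. The $J_r$ are independent and uniform on $B\setminus\{i\}$. For a suitable $K_2$, there are at most $K_2\kappa$ sojourns, outside an event of probability $e^{-L'\kappa}$.

A sojourn is *exposed* when its ball first switches its host. Let $\mathcal F_t$ record, up to time $t$, all strategies, all untagged balls, and the ball responsible for each switch. Then $\mathcal F_t$ determines which nodes are irregular, and it determines the positions of exposed sojourns. The likelihood of this record depends on the unexposed positions only through the product
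$$\prod_r\exp\Big(-\beta\int_{I_r\cap[0,t]}1_{\{J_r\text{ irregular}\}}\Big).$$
Given $\mathcal F_t$, the unexposed positions are therefore independent, and
$$\mathbb P^\circ(J_r=j\mid\mathcal F_t)\le e^T/(n-1). \tag{C2}$$

On $\mathcal G$, Eq. (5) shows that at most $4\delta n+2K_1\kappa\le5\delta n$ nodes are irregular. While this bound holds, Eq. (C2) limits the $\mathcal F_t$-intensity of exposures to $6\delta K_2\kappa e^T$. For small $\delta$, the probability that $\mathcal G$ holds with more than $\varepsilon\kappa/(4T)$ exposures is thus at most $e^{-L'\kappa}$.

Let $\chi_r(t)$ indicate that $t\in I_r$ and that the partner of the ball of sojourn $r$ is on $i$. This function is fixed by our conditioning. Put $f_r=\chi_r\sigma_{J_r}$. On $E_\Gamma$ we have $|H_i-\sum_rf_r|\le s$. Each exposed sojourn contributes at most $T$ to the time integral. It therefore suffices to bound the probability that
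$$\int_0^T\Big|\sum_{r\text{ unexposed}}f_r\Big|>\varepsilon\kappa/4. \tag{C3}$$

Condition on $\mathcal F_T$, and assume that the recorded strategies satisfy Eq. (6). For any function $g$ with $|g|\le1$, Eq. (C2) gives
$$\mathbb E^\circ\Big|\int gf_r\Big|\le\frac{e^T}{n-1}\sum_j\Big|\int g\chi_r\sigma_j\Big|\le\frac{e^T}{n-1}\sup_v\int_0^T|\langle v,\sigma\rangle|\le4\delta Te^T.$$

Order the unexposed sojourns and put
$$\xi_r=\frac1{K_2\kappa}\Big|\int f_r\sum_{r'<r}f_{r'}\Big|\in[0,T].$$
Given the earlier positions, $\xi_r$ has mean at most $4\delta Te^T$. Also,
$$\int\Big(\sum_rf_r\Big)^2\le K_2\kappa\Big(T+2\sum_r\xi_r\Big).$$
For large $\kappa$, the event (C3) therefore forces $\sum_r\xi_r>c_2\kappa$, where $c_2=\varepsilon^2/(64TK_2)$.

By convexity and successive conditioning, for every $z>0$,
$$\mathbb E^\circ e^{z\sum_r\xi_r}\le\exp\big(4\delta K_2\kappa e^{(z+1)T}\big).$$
Take $z=(L'+1)/c_2$, and then $\delta$ so small that the right side is at most $e^\kappa$. The event (C3) then has conditional probability at most $e^{-L'\kappa}$. Hence $\mathbb P^\circ(E_\Gamma)\le3e^{-L'\kappa}$.

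With Eq. (C1), all exceptional probabilities add up to at most $Ce^{-2L\kappa}+o(1)$. This proves Lemma 3. ∎
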